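# The Sharp Gronwall Exponent for Ensemble Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble versions of Langevin Monte Carlo (LMC) replace gradients by finite differences between particles. They are analyzed by comparing each particle with an exact LMC trajectory driven by the same noise. For a nonconvex potential with $L$-Lipschitz gradient, Ding and Li bound this distance for their Constrained Ensemble LMC by the gradient error times the Gronwall factor $e^{Lt}$. We determine how far this factor can be lowered.

For every such potential it can be replaced by $e^{Lt/2}$, up to a prefactor that depends on the potential and a correction to the rate that vanishes with the stepsize. The constant $1/2$ is optimal: we construct periodic perturbations of Gaussian targets on which the error of the algorithm grows at rates arbitrarily close to $L/2$. In particular, the supremum of the top Lyapunov exponent of the Langevin diffusion, over all dimensions and all $L$-smooth potentials, is exactly $L/2$.

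## 1. Introduction

Bayesian inference calls for samples from a density known only up to normalization,
$$p(x)\propto e^{-f(x)},\qquad x\in\mathbb R^d .$$
We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz and $e^{-f}$ is integrable. Convexity is not assumed anywhere in this paper.

Langevin Monte Carlo (LMC) spends one gradient per step. Ding and Li [6] proposed to evolve $N$ particles together and to estimate each gradient from the values of $f$ at neighboring particles. They showed that the unrestricted estimate has infinite variance. Their Constrained Ensemble LMC (CEnLMC) therefore uses it only under safeguards, one of which is that the particle lies in a sublevel set of $f$.

Their analysis is pathwise. Let $x_i^m$ be a CEnLMC particle after $m$ steps of size $h$, and let $z_i^m$ be the LMC particle with the same initial point and noise. If $\varepsilon$ bounds the mean error of the estimated gradients, then [6, Theorem 3.2] reads
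$$\mathbb E|x_i^m-z_i^m|\lesssim \frac{\varepsilon}{L}\,e^{Lmh}.\tag{1}$$
They remove the exponential for strongly convex $f$. For nonconvex $f$, it decides how long an ensemble of a given size is known to follow LMC.

The factor comes from Gronwall's inequality, which allows a trajectory to sit forever where the curvature is $-L$. Noise pushes a particle away from such a place, so one may hope for a much smaller rate. In high dimension, however, some direction of curvature $-L$ can be available almost all the time. We ask which rate is the true one, and the answer has two parts.

- **The rate can always be halved.** For every $L$-smooth $f$ and $Lh\le 10^{-3}$, the error is at most $C\varepsilon\exp\big((\tfrac12+3Lhd)Lmh\big)$. The proof uses the reversibility of the Langevin diffusion and the sublevel-set constraint of CEnLMC.
- **It cannot be lowered further.** For every $\delta>0$ there is a target on which the error of CEnLMC itself grows like $\exp\big((\tfrac12-\delta)Lmh\big)$ until it is of order one. The potential is a quadratic form plus a smooth periodic function.

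Both parts rest on a result about the Langevin diffusion: we find the worst-case growth rate of every positive moment of its derivative flow.

Common noise has mostly been studied through the sign of this rate. Flandoli, Gess and Scheutzow [8] give conditions for synchronization. Instability is known for potential isotropic Brownian flows in high dimension [12] and for a reflected Brownian motion in dimension three [2], and physicists study it as damage spreading [10]. Our concern is the extremal value of the rate. The closest upper bounds we know [3, 15] follow the smallest eigenvalue of the Hessian along the trajectory. That approach cannot improve on $L$ in general, since for a sum of many one-dimensional double wells this eigenvalue is close to $-L$ nearly everywhere. To our knowledge, neither the bound $L/2$ nor its optimality has appeared before.

Several of our tools are borrowed. The upper bound uses the nonnegativity of the Witten Laplacian on vector fields [11, 17]; the link between such operators and generalized Lyapunov exponents appears in [9]. We compare LMC with the diffusion by Girsanov's theorem, as in [5], and use the forward–backward decomposition of [13]. The lower bound was inspired by the observation in physics that a very weak coupling of many units can raise the top exponent by a finite amount [4, 16].

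We stress that the lower bound concerns trajectories. The *laws* of inexact and exact Langevin chains can stay close for all time, as other couplings show [14].

Section 2 recalls the algorithms, Section 3 states the results, and Section 4 proves them. Two technical estimates are in the appendices.

## 2. The two algorithms

### 2.1. LMC and its linearization

Put $\Psi(x)=x-h\nabla f(x)$. LMC is the chain
$$z^{m+1}=\Psi(z^m)+\sqrt{2h}\,\xi^m,\qquad \xi^m\sim\mathcal N(0,I_d)\ \text{i.i.d.}$$
We write $\Phi^m(x)$ for $z^m$ when $z^0=x$. Let $H=\nabla^2 f$ where it exists, which is almost everywhere, and let $H=0$ elsewhere. The Jacobian of $\Phi^m$ is
$$J^m=\big(I-hH(z^{m-1})\big)\cdots\big(I-hH(z^0)\big).\tag{2}$$
The continuous-time counterparts are
$$\mathrm dX=-\nabla f(X)\,\mathrm dt+\sqrt2\,\mathrm dB,\qquad \dot A=-H(X)A,\quad A(0)=I.$$
Subscripts in $\mathbb E_x$ and $\mathbb E_p$ indicate the initial law. The semigroup $P_t=e^{-t\mathcal A}$ of $X$ is self-adjoint on $L^2(p)$, and $\langle u,\mathcal Au\rangle=\int|\nabla u|^2\mathrm dp$.

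We use two standard facts. First, sublevel sets of $f$ are bounded. Indeed, Jensen's inequality gives $\int_{|y-x|\le1}e^{-f(y)}\mathrm dy\ge c\,e^{-f(x)}$, and the left side tends to zero as $|x|\to\infty$. We write $f^*=\min f$.

Second, the parabolic Harnack inequality [1] gives, for each $R$, a constant $C$ such that $P_{1/L}g(x)\le CP_{2/L}g(y)$ for all $|x|,|y|\le R$ and all bounded $g\ge0$. Integrating in $y$ and using the invariance of $p$, we get
$$\mathbb P_x\big(X(t)\in\cdot\big)\le C_R\,p\qquad\text{for }|x|\le R,\ t\ge 1/L.\tag{3}$$

### 2.2. Constrained Ensemble LMC

The algorithm of [6] has parameters $\eta,R_1,R_2,M_f,N^*$. It starts from i.i.d. points $x_i^0\sim q^0$, $1\le i\le N$, and updates
$$w_i^{m+1}=x_i^m-hF_i^m,\qquad x_i^{m+1}=w_i^{m+1}+\sqrt{2h}\,\xi_i^m .$$
Let $p_j^m$ be the density of $\mathcal N(w_j^m,2hI_d)$, and let $\mathcal N_i^m=\{j\ne i:|w_j^m-w_i^m|\le R_2\}$. Call particle $i$ *active* at step $m\ge1$ if
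$$|x_i^m-w_i^m|\le R_1,\qquad f(x_i^m)\le M_f,\qquad |\mathcal N_i^m|\ge N^*.$$
For an active particle, $F_i^m$ is the average over $j\in\mathcal N_i^m$ of
$$F_{ij}^m=\alpha_d\,\frac{f(x_j^m)-f(x_i^m)}{|x_j^m-x_i^m|^2}\,\frac{x_j^m-x_i^m}{p_j^m(x_j^m)}\,\mathbf 1_{|x_j^m-x_i^m|\le\eta},\qquad \alpha_d=\frac{d}{\operatorname{vol}\{|x|\le\eta\}}.$$
Otherwise, and at $m=0$, $F_i^m=\nabla f(x_i^m)$.

Let $z_i^m$ be the LMC chain with $z_i^0=x_i^0$ and noise $\xi_i^m$. Define
$$E_i^m=\nabla f(x_i^m)-F_i^m,\qquad \varepsilon=\sup_m\mathbb E|E_i^m|.$$
With the other parameters fixed, [6, Lemma 5.1] bounds $\varepsilon$ by a constant times $(N^*\eta^d)^{-1/2}+\eta$. The two terms balance for
$$\eta=N^{-1/(d+2)},\qquad N^*=\lceil\nu N\rceil,\tag{4}$$
where $\nu\in(0,1)$ is fixed. Then $\varepsilon\le C\eta$.

## 3. Main results

### 3.1. The Langevin diffusion

Define the top Lyapunov exponent and, for $q>0$, its $L^q$ versions:
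$$\lambda_0(f)=\lim_{t\to\infty}\frac1t\,\mathbb E_p\log\|A(t)\|,\qquad \lambda_q(f)=\limsup_{t\to\infty}\frac1{qt}\log\mathbb E_p\|A(t)\|^q.$$
These numbers are nondecreasing in $q\ge 0$, and Gronwall's inequality bounds them all by $L$.

**Theorem 3.1.** *For every $L$-smooth $f$ and every $t\ge0$,*
$$\mathbb E_p\|A(t)\|_F^2\le d\,e^{Lt}.\tag{5}$$
*Moreover, with the supremum taken over all $d$ and all $L$-smooth $f$ on $\mathbb R^d$,*
$$\sup\lambda_q(f)=\begin{cases}L/2,&0\le q\le2,\\ (1-1/q)L,&q\ge2.\end{cases}$$

The lower bound comes from the following example.

**Proposition 3.2.** *Let $L>0$ and $0<\delta<1/2$. There are a dimension $d$, a time $t_1>0$, and an $L$-smooth $f$, equal to a positive definite quadratic form plus a smooth periodic function, such that*
$$\int\gamma\,\mathrm dp>\big(\tfrac12-\delta\big)Lt_1,\qquad\text{where }\ \gamma(x)=\min_{|v|=1}\mathbb E_x\log|A(t_1)v|.$$

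The proofs are in Sections 4.1 and 4.3. Here is why $1/2$ appears. A coordinate that stays for time $t$ on a wide hilltop of curvature $-L$ stretches its tangent component by $e^{Lt}$, and it stays with probability about $e^{-Lt}$. For one coordinate, this rare event gives a second moment of about $e^{Lt}$ but does not affect typical growth.

If the tangent vector is spread over many more than $e^{Lt}$ coordinates, the law of large numbers turns the second moment into the typical squared length. The vector then becomes concentrated on the surviving coordinates and must be spread again. We do this with a weak coupling through a Hadamard matrix.

### 3.2. The error of CEnLMC

**Theorem 3.3.** *Let $f$ be $L$-smooth and $Lh\le10^{-3}$. For every initial law, every choice of parameters, and all $m\ge0$,*
$$\mathbb E|x_i^m-z_i^m|\le C\,\varepsilon\,\exp\Big(\big(\tfrac12+3Lhd\big)Lmh\Big),$$
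*where $C$ depends only on $f$, $L$ and $M_f$.*

**Theorem 3.4.** *Let $L,\delta,f$ be as in Proposition 3.2. There is $h_0>0$ with the following property. Fix $h\le h_0$, $R_1,R_2>0$, $M_f>f^*$, an everywhere positive density $q^0$, and then a sufficiently small $\nu>0$. Under (4), there are $c,C>0$ such that for all large $N$ and all $2\le m\le N^c$,*
$$c\min\Big\{1,\ \eta\,e^{(\frac12-\delta)Lmh}\Big\}\ \le\ \mathbb E|x_i^m-z_i^m|\ \le\ C\,\eta\,e^{(\frac12+\delta)Lmh}.$$

These are proved in Sections 4.2 and 4.4.

**Remark 1.** Under (4), the bound (1) guarantees that CEnLMC follows LMC up to time about $\frac{\log N}{(d+2)L}$. Theorems 3.3 and 3.4 show that, for small stepsizes and large $N$, the guaranteed time is about
$$\frac{2\log N}{(d+2)L},$$
and that no constant larger than $2$ is valid in all dimensions.

**Remark 2.** Unlike the prefactor in (1), the constant in Theorem 3.3 depends on $f$. This reflects a real transient: if $H=-LI$ on a very large ball, nearby trajectories separate at the full rate $L$ until they leave it. Also, the dimension in our example grows as $\delta\to0$. We do not determine the optimal constant in a fixed dimension.

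## 4. Proofs of the results

### 4.1. Proof of the upper bounds in Theorem 3.1

**Lemma 4.1.** *Let $Lh\le1$, and let $\widetilde J^m$ be the product (2) with $z^k$ replaced by $X(kh)$. Then $\mathbb E_p\|\widetilde J^m\|_F^2\le d(1+Lh)^m$.*

The upper bounds follow from this lemma. Write $\underline s=h\lfloor s/h\rfloor$ and let $h=t/m\to0$. By stationarity and the strong continuity of $P_t$,
$$\mathbb E_p\int_0^t\|H(X(s))-H(X(\underline s))\|\,\mathrm ds\to0 .$$
Hence $\widetilde J^m\to A(t)$ in probability, and Fatou's lemma gives (5). Thus $\lambda_q\le L/2$ for $q\le2$. For $q\ge2$, use $\|A(t)\|^q\le e^{(q-2)Lt}\|A(t)\|^2$.

*Proof of Lemma 4.1.* For a vector field $u\in C_c^\infty$, integration by parts gives
$$0\le\int(\operatorname{div}u-\nabla f\cdot u)^2\,\mathrm dp=\int\Big(\sum_{k,l}\partial_ku_l\,\partial_lu_k+\langle u,Hu\rangle\Big)\mathrm dp .$$
Therefore
$$-\int\langle u,Hu\rangle\,\mathrm dp\le\int\|\nabla u\|_F^2\,\mathrm dp.\tag{6}$$
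Since $H$ is bounded, (6) extends to the form domain of $\mathcal A$.

We work in $L^2(p;\mathbb R^{d\times d})$, where $P_t$ acts entrywise. Put $\Gamma=I-hH$, so that $0\preceq\Gamma\preceq(1+Lh)I$, and define the self-adjoint operator $\mathcal MZ=\Gamma Z\Gamma$. We apply the crude bound to only one of the two factors $\Gamma$. Pointwise,
$$0\le\operatorname{tr}(Z^\top\Gamma Z\,\Gamma)\le(1+Lh)\operatorname{tr}(Z^\top\Gamma Z).$$
For the other factor we apply (6) to the columns of $Z$. As quadratic forms, this gives
$$0\le\mathcal M\le(1+Lh)(1+h\mathcal A).$$
Since $(1+s)e^{-s}\le1$ for $s\ge0$, the operator $\mathcal S=P_{h/2}\mathcal MP_{h/2}$ satisfies
$$0\le\mathcal S\le(1+Lh)(1+h\mathcal A)e^{-h\mathcal A}\le1+Lh .$$
The constant function $I$ is fixed by $P_t$. By the Markov property,
$$\mathbb E_p\|\widetilde J^m\|_F^2=\big\langle I,(\mathcal MP_h)^mI\big\rangle=\langle I,\mathcal S^mI\rangle\le d(1+Lh)^m.\qquad\square$$

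### 4.2. Proof of Theorem 3.3

Put $\Lambda=(\frac12+3Lhd)L$.

**Lemma 4.2.** *For each $R$ there is $C=C(f,L,R)$ such that, whenever $Lh\le10^{-3}$, $|x|\le R$, $y\in\mathbb R^d$ and $m\ge0$,*
$$\mathbb E|\Phi^m(x)-\Phi^m(y)|\le C|x-y|\,e^{\Lambda mh}.$$

*Proof of Theorem 3.3.* Drop the index $i$. The map $\Psi$ is a bijection with a $2$-Lipschitz inverse. Put $y^k=\Psi^{-1}(\Psi(x^k)+hE^k)$. Then $|y^k-x^k|\le2h|E^k|$, and one LMC step takes $y^k$ to $x^{k+1}$. If $\Phi^{k,m}$ denotes the LMC map from step $k$ to step $m$, then
$$x^m-z^m=\sum_{k=0}^{m-1}\big(\Phi^{k,m}(y^k)-\Phi^{k,m}(x^k)\big).$$
The pair $(x^k,y^k)$ is independent of $\Phi^{k,m}$. The $k$-th term vanishes unless $x^k$ lies in the bounded set $\{f\le M_f\}$. By Lemma 4.2,
$$\mathbb E|x^m-z^m|\le2Ch\varepsilon\sum_{k<m}e^{\Lambda(m-k)h}\le \frac{8C}{L}\,\varepsilon\,e^{\Lambda mh}.\qquad\square$$

*Proof of Lemma 4.2.* We first show that, locally uniformly in the starting point,
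$$\mathbb E_x\|J^m\|\le Ce^{\Lambda mh}.\tag{7}$$
Let $m_0=\lceil1/(Lh)\rceil$, so that $1/L\le m_0h\le2/L$. For $m\le m_0$ we have $\|J^m\|\le e^2$, so assume $m>m_0$. Bound the first $m_0$ factors of $\widetilde J^m$ by $e^2$, and use (3) and Lemma 4.1 for the rest. This gives $\mathbb E_x\|\widetilde J^m\|^2\le Ce^{Lmh}$.

LMC is the process with drift $-\nabla f(X(\underline s))$, observed at the grid times. Let $D$ be the density of its law on $[0,mh]$ with respect to that of the diffusion. Appendix A shows that
$$\mathbb E_xD^2\le Ce^{6L^2h^2dm}.\tag{8}$$
Since $\mathbb E_x\|J^m\|=\mathbb E_x[D\|\widetilde J^m\|]$, the Cauchy–Schwarz inequality gives (7).

If $|x-y|\le1$, integrate (7) along the segment from $x$ to $y$. The chain rule is valid for almost every translate of the segment, because $\nabla f$ is differentiable almost everywhere and $z^k$ has a density for $k\ge1$. The bound extends to every segment by continuity.

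Now let $|x-y|>1$ and put $t=mh$. Smoothness gives
$$\mathbb Ef(z^{k+1})\le\mathbb Ef(z^k)-\tfrac h2\,\mathbb E|\nabla f(z^k)|^2+Lhd .$$
Summing over $k$ and applying Cauchy–Schwarz,
$$\mathbb E|\Phi^m(y)-y|\le\sqrt{2dt}+\sqrt{2t\,(f(y)-f^*+Ldt)}\le C(1+t)(1+|y|).$$
The same holds at $x$. Hence $\mathbb E|\Phi^m(x)-\Phi^m(y)|\le C(1+t)|x-y|$, which suffices. $\square$

### 4.3. Proof of Proposition 3.2 and of the lower bounds in Theorem 3.1

Replacing $f(x)$ by $f(\sqrt s\,x)$ multiplies both the Lipschitz constant and the speed of the diffusion by $s$. It is therefore enough to construct an example for one value of $L$. Ours will be close to $1$.

**The hilltop.** Choose $a\ge2$ so large that the following holds for all $b\in[\frac12,1]$. The process $\mathrm dO=-bO\,\mathrm dt+\sqrt2\,\mathrm dB$, started anywhere in $[-a/2,a/2]$, stays in $(-a,a)$ during $[0,1]$ and ends in $[-a/2,a/2]$ with probability at least $e^{-\delta}$.

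By Girsanov's theorem, changing the drift to $+bO$ multiplies the law on $[0,t]$ by $\exp\big(\frac b2(O(t)^2-O(0)^2)-bt\big)$. So for the drift $+bO$, for $|O(0)|\le1$ and for integer $t$,
$$\mathbb P\big(|O|<a\text{ on }[0,t]\big)\ge e^{-(1+\delta)t-1}.\tag{9}$$

**One site.** Choose an even $\phi\in C_c^\infty(\mathbb R)$ with $|\phi''|\le1$ and $\phi''=-1$ on $[-a-1,a+1]$. It is obtained by integrating twice a suitable even function of integral zero. Choose also a nonzero $\psi\in C_c^\infty(\mathbb R^2)$ with $\|\nabla^2\psi\|\le1$ whose support misses $\operatorname{supp}\phi\times\mathbb R$.

For a large $\omega$, let $\varphi$ be the $\omega\mathbb Z^2$-periodic function equal to $\phi(y_1)+\psi(y)$ on $[-\omega/2,\omega/2]^2$. Then $\varphi$ is smooth and $\|\nabla^2\varphi\|\le1$. Moreover $\nabla^2\varphi=0$ at some point, and $\partial_1\partial_2\varphi\ne0$ at some other point. In this subsection, $c$ and $C$ depend only on $\varphi$ and $\delta$.

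**The potential.** For a large integer $T$, put
$$\beta=T^{-8},\qquad\kappa=e^{-2T},\qquad n=2^{12T+1}.$$
Let $Q$ be a Hadamard matrix of order $n/2$, normalized to be orthogonal, and let $U=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}$. Then $U$ is symmetric and orthogonal, has zero diagonal, and satisfies $|U_{jl}|\le\kappa^2$. For $x=(x_1,\dots,x_n)$ with $x_j=(x_{j,1},x_{j,2})\in\mathbb R^2$, define
$$f(x)=\sum_{j=1}^n\varphi(x_j)+\beta|x|^2+\frac\beta2\sum_{j,l}U_{jl}\,x_{j,2}\,x_{l,2}.\tag{10}$$
The quadratic part has Hessian between $\beta I$ and $3\beta I$. Thus $f$ is $L$-smooth with $L=1+3\beta\le2$.

**Calm intervals.** Let $g$ be any of the $2n$ partial derivatives of the quadratic part. Shifting the corresponding coordinate by $s\in\omega\mathbb Z$ changes $f$ by $sg+\beta s^2$. Since $\int e^{-f}$ is unchanged, $\mathbb E_pe^{-sg}=e^{\beta s^2}$. Taking $s=\pm\omega T^4$ gives $\mathbb E_pe^{\omega T^4|g|}\le2e^{\omega^2}$.

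Call $[k,k+1]$ *calm* if every such $g$ satisfies
$$\int_k^{k+1}|g(X(t))|\,\mathrm dt\le T^{-2}\qquad\text{and}\qquad|g(X(k+1))|\le T^{-2}.$$
By the inequalities of Jensen and Markov,
$$\mathbb P_p\big([k,k+1]\text{ is not calm}\big)\le8n\,e^{\omega^2-\omega T^2}.\tag{11}$$

**Prepared states.** Call $\bar x\in\mathbb R$ a *summit* if
$$\partial f/\partial x_{j,1}=-(1-2\beta)(x_{j,1}-\bar x)\qquad\text{whenever }|x_{j,1}-\bar x|\le a.\tag{12}$$
For $k\in\mathbb Z$, the point $\omega k/(1-2\beta)$ is a summit provided it is within distance $1$ of $\omega k$. Let $\mathcal I(x)$ be the set of sites $j$ for which $x_{j,1}$ is within distance $1$ of a summit. For large $T$,
$$\operatorname{dist}(x_{j,1},\omega\mathbb Z)\le\tfrac34\ \text{ and }\ 2\beta|x_{j,1}|\le T^{-2}\quad\Longrightarrow\quad j\in\mathcal I(x).\tag{13}$$
Call a point $x$ together with a tangent vector $v\ne0$ *prepared* if
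$$\sum_{j\in\mathcal I(x)}\min\big\{v_{j,1}^2/|v|^2,\ \kappa\big\}\ge\beta^3.$$
So a prepared vector has a polynomially small share of its mass spread over exponentially many hilltops.

**Lemma 4.3 (growth).** *If $(x,v)$ is prepared and $|v|=1$, then*
$$\log|A(T)v|\ge\tfrac{1-\delta}{2}\,T-C\log T$$
*with $\mathbb P_x$-probability $1-o(1)$ as $T\to\infty$, uniformly in $(x,v)$.*

**Lemma 4.4 (spreading).** *For large $T$, every $x$ and every $v\neq0$, there is an event of probability at least $c$, determined by the noise on $[0,1]$, with the following property. If it occurs and $[0,1]$ is calm, then $(X(1),A(1)v)$ is prepared.*

*Proof of Proposition 3.2.* Put $T'=\lceil\sqrt T\rceil$ and $t_1=T+T'$. Fix $x$ and a unit vector $v$. Let $\tau$ be the first integer time at which $(X(\tau),A(\tau)v)$ is prepared. Applying Lemma 4.4 on successive unit intervals gives
$$\mathbb P_x(\tau>T')\le(1-c)^{T'}+\pi(x),$$
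where $\pi(x)$ is the probability that one of the first $T'$ unit intervals is not calm. This does not depend on $v$, and $\int\pi\,\mathrm dp=o(1)$ by (11).

On $\{\tau\le T'\}$, apply Lemma 4.3 on $[\tau,\tau+T]$. The function $t\mapsto\log|A(t)v|$ is $2$-Lipschitz, so the rest of $[0,t_1]$ costs at most $2T'$. Also $\log|A(t_1)v|\ge-2t_1$ on every path. Hence
$$\gamma(x)\ge\tfrac{1-\delta}{2}\,T-o(T)-3t_1\pi(x)$$
uniformly in $x$. Integrating against $p$ proves the claim for large $T$. $\square$

*Proof of the lower bounds in Theorem 3.1.* By the Markov property, $\mathbb E_p\log|A(kt_1)v|\ge k\int\gamma\,\mathrm dp$ for a unit vector $v$. So $\lambda_q\ge\lambda_0>(\frac12-\delta)L$ for every $q$.

For $q\ge2$, consider the event that $X_{1,1}$ starts in $[-1,1]$ and stays in $(-a,a)$ up to an integer time $t$. By (9) and (12), it has probability at least a constant times $e^{-(1+\delta)t}$, and on it $\|A(t)\|\ge e^{(1-2\beta)t}$. Thus $\lambda_q\ge1-2\beta-(1+\delta)/q$. Let $T\to\infty$ and then $\delta\to0$. $\square$

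*Proof of Lemma 4.3.* Say that $j\in\mathcal I(x)$ *survives* if $X_{j,1}$ stays within distance less than $a$ of its summit during $[0,T]$. By (12), this depends only on the Brownian coordinate $B_{j,1}$. The survival events are therefore independent, and (9) bounds their probabilities. Also by (12), a surviving site satisfies $(A(T)v)_{j,1}=e^{(1-2\beta)T}v_{j,1}$.

Let $\Sigma$ be the sum of $\min\{v_{j,1}^2,\kappa\}$ over the surviving sites. Then
$$\mathbb E\Sigma\ge\beta^3e^{-(1+\delta)T-1},\qquad\operatorname{Var}\Sigma\le\kappa\,\mathbb E\Sigma.$$
Hence $\mathbb P(\Sigma<\mathbb E\Sigma/2)\le4\kappa/\mathbb E\Sigma=o(1)$. The claim follows from $|A(T)v|^2\ge e^{2(1-2\beta)T}\Sigma$. $\square$

For Lemma 4.4 we need a fact about a single site. Let $Y$ solve $\mathrm dY=-\nabla\varphi(Y)\,\mathrm dt+\sqrt2\,\mathrm dB$ in $\mathbb R^2$. For $u\in\mathbb R^2$ and $\zeta\in H^1(0,1)$, let $V[u,\zeta]$ solve
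$$\dot V=-\nabla^2\varphi(Y)V-\zeta e_2,\qquad V(0)=u.$$
Write $\|\zeta\|$ for the $L^2(0,1)$ norm, and $|(u,\zeta)|=(|u|^2+\|\zeta\|^2)^{1/2}$.

**Lemma 4.5.** *The following hold uniformly in $Y(0)$.*

*(a) $\mathbb E\int_0^1\langle e_2,V[u,0](t)\rangle^2\,\mathrm dt\ge c|u|^2$.*

*(b) For every $K$ there is $c_K>0$ such that, if $\|\dot\zeta\|\le K|(u,\zeta)|$, then with probability at least $c_K$,*
$$\operatorname{dist}(\langle e_1,Y(1)\rangle,\omega\mathbb Z)<\tfrac12\qquad\text{and}\qquad|\langle e_1,V[u,\zeta](1)\rangle|\ge c_K|(u,\zeta)|.\tag{14}$$

Its proof is in Appendix B.

*Proof of Lemma 4.4.* Assume $|v|=1$. Let $Y_j$ be the one-site process started at $x_j$ and driven by the same noise as $X_j$, and let $V_j$ be the corresponding solution operator. The $Y_j$ are independent. Put
$$\rho_j(t)=\langle e_2,V_j[v_j,0](t)\rangle,\qquad\zeta(t)=U\rho(t),\qquad\mu_j=\min\{|(v_j,\zeta_j)|^2,\kappa\}.$$
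We have $|\rho_j|,|\dot\rho_j|\le e|v_j|$. Therefore $\sum_j(\|\zeta_j\|^2+\|\dot\zeta_j\|^2)\le C$ and $\sum_j\mu_j\le C$. Since $U_{jj}=0$, the function $\zeta_j$ is independent of $Y_j$.

*Step 1: the weights $\mu_j$ have total mass of order one.* We use an uncertainty principle of the type in [7]. Fix $t$. Split $\rho=\rho'+\rho''$, where $\rho'$ keeps the entries whose squares exceed $\kappa$, and split $\zeta=\zeta'+\zeta''$ in the same way. Both $\rho'$ and $\zeta'$ have $\ell^1$ norm at most $|\rho|^2/\sqrt\kappa$. As $|U_{jl}|\le\kappa^2$,
$$|\rho|^2=\langle\zeta,U\rho\rangle\le\kappa|\rho|^4+|\rho|\,(|\rho''|+|\zeta''|).$$
For large $T$ this gives $|\rho''|^2+|\zeta''|^2\ge|\rho|^2/8$. Consequently,
$$\sum_j\mu_j\ge c\int_0^1\sum_j\big(\min\{\rho_j^2,\kappa\}+\min\{\zeta_j^2,\kappa\}\big)\,\mathrm dt\ge c\int_0^1|\rho|^2\,\mathrm dt.$$
By Lemma 4.5(a), $\mathbb E\sum_j\mu_j\ge c$.

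*Step 2: a fixed share of the weight reaches the hilltops.* Call $j$ *regular* if $\|\dot\zeta_j\|\le K|(v_j,\zeta_j)|$. The other sites have total weight at most $C/K^2$. Fix $K$ so that the regular sites have expected total weight at least $c$.

For a regular site, the pair $(v_j,\beta\zeta_j)$ also satisfies the hypothesis of Lemma 4.5(b), because $\beta\le 1$. Call a regular site *good* if (14) holds for $Y_j$ and this pair. Conditioning on $\zeta_j$ gives $\mathbb E\sum_{\text{good}}\mu_j\ge c$. The sum is bounded by $C$, so the event
$$\sum_{j\text{ good}}\mu_j\ge c\tag{15}$$
has probability at least $c$, after decreasing $c$. This is the event in the lemma.

*Step 3: comparison with the coupled system.* Suppose that (15) holds and $[0,1]$ is calm. By Gronwall's inequality, $|X_j-Y_j|\le CT^{-2}$ on $[0,1]$ for all $j$. The same bound holds for $\|\nabla^2\varphi(X_j)-\nabla^2\varphi(Y_j)\|$. By (13), every good site belongs to $\mathcal I(X(1))$.

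The vector $v(t)=e^{2\beta t}A(t)v$ has norm at most $C$ and solves
$$\dot v_j(t)=-\nabla^2\varphi(X_j)\,v_j(t)-\beta e_2\sum_lU_{jl}\,v_{l,2}(t).$$
Let $\bar v(t)$ solve the same equation without the last term, with $\bar v(0)=v$. Then $|v(t)-\bar v(t)|\le C\beta$ and $|\bar v_j(t)-V_j[v_j,0](t)|\le CT^{-2}|v_j|$.

The remainder $r_j=v_j(\cdot)-\bar v_j-V_j[0,\beta\zeta_j]$ starts at zero and solves
$$\dot r_j=-\nabla^2\varphi(X_j)r_j-\big(\nabla^2\varphi(X_j)-\nabla^2\varphi(Y_j)\big)V_j[0,\beta\zeta_j]-\beta e_2\sum_lU_{jl}\big(v_{l,2}(t)-\rho_l\big).$$
Both forcing terms have Euclidean norm at most $C\beta T^{-2}$ in $\mathbb R^{2n}$. So $|r(1)|\le C\beta T^{-2}$. For a good site and large $T$,
$$|v_{j,1}(1)|\ge c_K|(v_j,\beta\zeta_j)|-CT^{-2}|v_j|-|r_j(1)|\ge\tfrac12c_K\beta\sqrt{\mu_j}-|r_j(1)|.$$
The sites with $|r_j(1)|>\frac14c_K\beta\sqrt{\mu_j}$ have total weight at most $CT^{-4}$. Every other good site satisfies
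$$\min\{v_{j,1}(1)^2/|v(1)|^2,\kappa\}\ge c\beta^2\mu_j.$$
By (15), these terms sum to at least $c\beta^2$, which exceeds $\beta^3$ for large $T$. $\square$

### 4.4. Proof of Theorem 3.4

Fix $i$ and drop it from the notation. For $m\ge1$, let $\mathcal G_m$ be generated by the initial points, all $\xi_j^k$ with $k\le m-2$, and $\xi_i^{m-1}$. This is a filtration. It determines $x^m$, $z^m$, all $w_j^m$, and whether particle $i$ is active at step $m$. Constants below do not depend on $N$ or $m$.

**Lemma 4.6.** *Under (4), $\mathbb E(|E^m|^2\mid\mathcal G_m)\le C\eta^2$ for all $m\ge1$. If $\nu$ is small, there is also a constant $C_1$ with the following property. For every $K$ and all large $N$, some event $\Omega\in\mathcal G_2$ of probability at least $c(K)>0$ satisfies*
$$|x^2-z^2|\ge K\eta\quad\text{and}\quad|z^2|\le C_1\qquad\text{on }\Omega.$$

**Lemma 4.7.** *Let $\lambda=(\frac12-\delta)L$. There are $h_0,t,\sigma,b>0$ and $\theta\in(0,1]$ such that, for $h\le h_0$, $\ell=\lfloor t/h\rfloor$ and $W(x)=1+b|x|^2$,*
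$$\mathbb E_x\big[|J^\ell v|^{-\theta}\,W(z^\ell)\big]\le e^{-\theta(\lambda+\sigma)t}\,W(x)\qquad\text{for all }x\text{ and all }|v|=1.\tag{16}$$

We also use that $\nabla f$ is a positive definite linear map plus a bounded function. Hence there are $\mu_0,C_0>0$ such that, for all small $h$,
$$\mathbb E_x|z^m|^2\le e^{-\mu_0mh}|x|^2+C_0.\tag{17}$$

*Proof of Theorem 3.4.* Decrease $h_0$ so that $h_0\le t$, $Lh_0\le10^{-3}$ and $3Lh_0d\le\delta$. The upper bound then follows from Theorem 3.3 and Lemma 4.6.

For the lower bound, we must show that later gradient errors do not cancel the first one. Put
$$\Delta^m=x^m-z^m,\qquad s=K_1\eta,\qquad\mathcal V^m=\max\{|\Delta^m|,s\}^{-\theta}\,W(z^m).$$

*Step 1: one block of $\ell$ steps.* We claim that, for a large constant $K_1$,
$$\mathbb E(\mathcal V^{m+\ell}\mid\mathcal G_m)\le e^{-\theta\lambda t}\,\mathcal V^m+CW(z^m)\qquad\text{on }\{|\Delta^m|>s\}.\tag{18}$$
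Let $\widetilde\Delta=\Phi^{m,m+\ell}(x^m)-\Phi^{m,m+\ell}(z^m)$. Then
$$|\widetilde\Delta|\ge e^{-2Lt}|\Delta^m|,\qquad|\Delta^{m+\ell}-\widetilde\Delta|\le he^{Lt}\sum_{k=m}^{m+\ell-1}|E^k|.$$
Define $\alpha\in(0,1)$ by $(1-\alpha)^{-2}=e^{\sigma t/2}$. By Lemma 4.6, the event $\mathcal B=\{|\Delta^{m+\ell}-\widetilde\Delta|>\alpha|\widetilde\Delta|\}$ has conditional probability at most $C\eta^2/|\Delta^m|^2$. Also $\mathbb E(W(z^{m+\ell})^2\mid\mathcal G_m)\le CW(z^m)^2$. By Cauchy–Schwarz and $\theta\le1$,
$$\mathbb E(\mathbf 1_{\mathcal B}\mathcal V^{m+\ell}\mid\mathcal G_m)\le s^{-\theta}\,\frac{C\eta}{|\Delta^m|}\,W(z^m)\le\frac C{K_1}\,\mathcal V^m,$$
where $C$ does not depend on $K_1$.

Off $\mathcal B$ we have $|\Delta^{m+\ell}|\ge(1-\alpha)|\widetilde\Delta|$. Let $J$ be the Jacobian of $\Phi^{m,m+\ell}$ at $z^m$. The third derivatives of $f$ are bounded, so there is a constant $r_0>0$ such that $|\widetilde\Delta|\ge(1-\alpha)|J\Delta^m|$ whenever $|\Delta^m|\le r_0$. In that case (16) bounds the contribution of $\mathcal B^c$ by $e^{-\theta(\lambda+\sigma/2)t}\mathcal V^m$. If $|\Delta^m|>r_0$, the contribution is at most $CW(z^m)$. Taking $K_1$ large proves (18).

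*Step 2: iteration.* Take $\Omega$ from Lemma 4.6 with $K=K_1K_2$, where $K_2>1$ will be a large constant. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\Omega$. Let $m_k=2+k\ell$, and let $\tau$ be the first $k$ with $|\Delta^{m_k}|\le s$. By (17) and (18),
$$\mathbb E'[\mathcal V^{m_k};\tau\ge k]\le a_k:=C_2\,(K_2s\,e^{\lambda kt})^{-\theta}+C_2.$$
Here $C_2$, and the constants $c_3,C_3$ below, do not depend on $K_2$.

Since $W\ge1$, we have $\mathbb P'(\tau=k)\le s^\theta a_k$. Summing,
$$\mathbb P'(\tau\le k)\le\frac{C_2K_2^{-\theta}}{1-e^{-\theta\lambda t}}+C_2(k+1)s^\theta\le\frac14$$
when $K_2$ is large, $k\le\eta^{-\theta/2}$, and $N$ is large. By Markov's inequality, $|\Delta^{m_k}|^{-\theta}\le4a_k$ with $\mathbb P'$-probability at least $1/2$. Therefore
$$\mathbb E'|\Delta^{m_k}|\ge c_3\min\{1,\ K_2s\,e^{\lambda kt}\}.\tag{19}$$

Given $2\le m\le\eta^{-\theta/2}$, take the least $k$ with $m_k\ge m$. Then $k\le m$ and $kt\ge(m-2)h$. By Lemma 4.6,
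$$\mathbb E'|\Delta^{m_k}|\le e^{Lt}\,\mathbb E'|\Delta^m|+C_3\eta.$$
For $K_2$ and $N$ large, $C_3\eta$ is at most half of the right side of (19). Since $\mathbb E|\Delta^m|\ge\mathbb P(\Omega)\,\mathbb E'|\Delta^m|$, the theorem follows. $\square$

*Proof of Lemma 4.6.* Condition on $\mathcal G_m$ and suppose that the particle is active, since otherwise $E^m=0$. The vectors $F_{ij}^m$, $j\in\mathcal N_i^m$, are independent. On the ball of radius $\eta\le1$ around $x^m$, the constraints give $c\le p_j^m\le C$ and $|\nabla f|\le C$. Hence
$$|F_{ij}^m|\le C\eta^{-d},\qquad\mathbb E(|F_{ij}^m|^2\mid\mathcal G_m)\le C\eta^{-d}.$$
The conditional mean of $F_{ij}^m$ is
$$\alpha_d\int_{|u|\le\eta}\frac{f(x^m+u)-f(x^m)}{|u|^2}\,u\,\mathrm du,$$
which is within $Ld\eta$ of $\nabla f(x^m)$ by Taylor's formula. As $(N^*\eta^d)^{-1}\le\eta^2/\nu$, the first claim follows.

For the second claim, choose $x^\circ$ with $f(x^\circ)<M_f$ and $\nabla f(x^\circ)\ne0$. Such a point exists, since otherwise $\{f=f^*\}$ would be open and closed. The points $w_j^1=\Psi(x_j^0)$ are i.i.d. with full support. Take $\nu<\mathbb P(|w_j^1-x^\circ|\le R_2/2)$.

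With probability bounded below, $w_i^1$ and $x^1$ both lie in a small fixed ball around $x^\circ$ and, by the law of large numbers, $|\mathcal N_i^1|\ge N^*$. Then the particle is active and $|\nabla f(x^1)|\ge c$. Condition on $\mathcal G_1$ on this event, and let $\mathbf e$ be the direction of $\nabla f(x^1)$. For small $\eta$,
$$\mathbb E\big(\langle F_{ij}^1,\mathbf e\rangle^2\mid\mathcal G_1\big)\ge c\,\alpha_d^2\int_{|u|\le\eta}\frac{(f(x^1+u)-f(x^1))^2\langle u,\mathbf e\rangle^2}{|u|^4}\,\mathrm du\ge c\eta^{-d}.$$
The means are bounded, so $\langle F_i^1,\mathbf e\rangle$ has standard deviation at least $c(N\eta^d)^{-1/2}=c\eta$. By the Berry–Esseen theorem, its distribution function is within $C(N^*\eta^d)^{-1/2}=o(1)$ of a Gaussian one. Hence $|E^1|\ge K\eta/h$ with probability at least $c(K)$.

Finally, $x^1=z^1$ and $x^2-z^2=hE^1$. Intersecting with the independent event $\{|\xi_i^1|\le1\}$ bounds $z^2$. $\square$

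*Proof of Lemma 4.7.* Choose $\sigma>0$ with $(\lambda+4\sigma)t_1<\int\gamma\,\mathrm dp$. In particular, $\lambda+4\sigma\le L$. Define $R$ by $\sigma R^2=24C_0L$.

The function $\gamma$ is bounded. By (3) and the ergodicity of $P_t$ on $L^2(p)$, $P_t\gamma\to\int\gamma\,\mathrm dp$ uniformly on $\{|x|\le R\}$. The Markov property gives $\mathbb E_x\log|A(kt_1)v|\ge\sum_{j<k}P_{jt_1}\gamma(x)$. We can therefore fix a large multiple $t$ of $t_1$ such that $e^{-\mu_0t}\le1/16$ and
$$\mathbb E_x\log|A(t)v|\ge(\lambda+4\sigma)t\qquad\text{for }|x|\le R,\ |v|=1.$$

Put $\chi=-\log|J^\ell v|$. For $Lh\le1/2$ we have $|\chi|\le2Lt$. Since $\nabla f$ and $H$ are Lipschitz, the Euler approximation $J^\ell$ converges to $A(t)$ in $L^1$ as $h\to0$, uniformly for $|x|\le R$. So for small $h$,
$$\mathbb E_x\chi+(\lambda+3\sigma)t\le\frac{\sigma t}{8C_0}|x|^2\qquad\text{for all }x.\tag{20}$$
Indeed, the left side is nonpositive for $|x|\le R$ and is at most $3Lt$ everywhere.

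Choose $\theta\le1$ with $2Lt\theta\le\log2$ and $4L^2t\theta\le\sigma$, and put $b=\theta\sigma t/(2C_0)$. Then $e^{\theta\chi}\le2$ and $e^{\theta\chi}\le1+\theta\chi+\theta\sigma t$. For small $h$ we also have $e^{-\mu_0\ell h}\le1/8$. By (17) and (20), the left side of (16) is at most
$$1+\theta(\mathbb E_x\chi+2\sigma t)+\tfrac b4|x|^2\le1-\theta(\lambda+\sigma)t+\tfrac b2|x|^2\le e^{-\theta(\lambda+\sigma)t}\,W(x).\qquad\square$$

## Appendix A. Proof of (8)

For a path $Z$ and a time interval $\mathcal T$, put $S_{\mathcal T}(Z)=L^2\int_{\mathcal T}|Z(s)-Z(\underline s)|^2\,\mathrm ds$. We omit $\mathcal T$ when it is $[0,mh]$. Jensen's inequality on each step and the independence of the steps give, for $0\le r\le48$ and $Lh\le10^{-3}$,
$$\mathbb Ee^{rS(B)}\le(1-2rL^2h^2)^{-dm/2}\le e^{2rL^2h^2dm}.\tag{21}$$

Both drifts have linear growth, so Girsanov's theorem applies. It gives $D=e^{M-\langle M\rangle/2}$, where
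$$M=\frac1{\sqrt2}\int_0^{mh}\big(\nabla f(X(s))-\nabla f(X(\underline s))\big)\cdot\mathrm dB(s),\qquad\langle M\rangle\le\tfrac12S(X).$$
Put $t_0=m_0h\in[1/L,2/L]$. Using $\mathbb Ee^{4M-8\langle M\rangle}\le1$ and Cauchy–Schwarz twice,
$$\mathbb E_xD^2\le\big(\mathbb E_xe^{3S(X)}\big)^{1/2}\le\big(\mathbb E_xe^{6S_{[0,t_0]}(X)}\big)^{1/4}\big(\mathbb E_xe^{6S_{[t_0,mh]}(X)}\big)^{1/4}.\tag{22}$$

For the first factor, let $B^*=\sup_{s\le2/L}|B(s)|$. For $x$ in a bounded set, Gronwall's inequality gives $|\nabla f(X(s))|\le C+11LB^*$ on $[0,t_0]$. Therefore
$$6S_{[0,t_0]}(X)\le24Lh^2(C+11LB^*)^2+24S_{[0,t_0]}(B)\le C+\tfrac{L}{100}(B^*)^2+24S_{[0,t_0]}(B).$$
We have $\mathbb Ee^{rL(B^*)^2}<\infty$ for $r<1/4$. Together with (21) for $m_0$ steps and Cauchy–Schwarz, this bounds the first factor uniformly in $h$.

By (3), the expectation in the second factor is at most $C\,\mathbb E_pe^{6S(X)}$. Under $\mathbb P_p$, the time reversal of $X$ on $[0,mh]$ solves the same equation with another Brownian motion. Subtracting the forward and backward equations cancels the drift, as in [13], and gives
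$$X(s)-X(r)=\tfrac1{\sqrt2}\big(B(s)-B(r)+\widetilde B(s)-\widetilde B(r)\big),$$
where $\widetilde B$ also has the law of a Brownian motion. Hence $S(X)\le S(B)+S(\widetilde B)$, and
$$\mathbb E_pe^{6S(X)}\le\mathbb Ee^{12S(B)}\le e^{24L^2h^2dm}.$$
Substituting in (22) proves (8). $\square$

## Appendix B. Proof of Lemma 4.5

By periodicity, take $Y(0)\in[0,\omega]^2$. By Girsanov's theorem, the law of $Y$ charges every nonempty open set of continuous paths starting at $Y(0)$.

(a) The expectation is continuous in $(Y(0),u)$, so it suffices to show that it is positive for $u\ne0$. If it vanishes, then almost surely the second component of $V$ is identically zero. The first component then never vanishes, because $V\ne0$. The equation for the second component forces $\partial_1\partial_2\varphi(Y(t))=0$ for all $t$. This contradicts the support property.

(b) By homogeneity, assume $|(u,\zeta)|=1$. The admissible triples $(Y(0),u,\zeta)$ form a compact subset of $\mathbb R^2\times\mathbb R^2\times L^2(0,1)$. For $r\ge0$, put
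$$\pi_r=\mathbb P\Big(\operatorname{dist}(\langle e_1,Y(1)\rangle,\omega\mathbb Z)<\tfrac12,\ |\langle e_1,V(1)\rangle|>r\Big).$$
For a fixed Brownian path, $(Y(1),V(1))$ is continuous in the triple, so $\pi_r$ is lower semicontinuous. The open sets $\{\pi_r>r\}$ increase to $\{\pi_0>0\}$ as $r\downarrow0$. By compactness, it suffices to prove that $\pi_0>0$ for each triple.

Suppose $\pi_0=0$. By the support property, $\langle e_1,V(1)\rangle=0$ along every continuous path from $Y(0)$ that ends in the prescribed open set. The value $V(1)$ depends continuously on the coefficient $\nabla^2\varphi(Y(\cdot))\in L^1(0,1)$. So the same identity holds along every piecewise constant path.

First take the path that stays at a point where $\nabla^2\varphi=0$. Then $V(t)=(u_1,\ u_2-\int_0^t\zeta)$, so $u_1=0$. Next modify this path on $[t,t+s]$ by placing it at a point $y$ with $\partial_1\partial_2\varphi(y)\ne0$. As $s\downarrow0$,
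$$0=\langle e_1,V(1)\rangle=-s\,\partial_1\partial_2\varphi(y)\Big(u_2-\int_0^t\zeta\Big)+o(s).$$
Thus $u_2=\int_0^t\zeta$ for every $t\in(0,1)$. It follows that $u=0$ and $\zeta=0$, contradicting $|(u,\zeta)|=1$. $\square$

## References

[1] D. G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations, *Arch. Rational Mech. Anal.* 25 (1967).

[2] K. Burdzy, Z.-Q. Chen and S. Pal, Brownian earthworm, *Ann. Probab.* 41 (2013).

[3] P. Cattiaux, M. Fathi and A. Guillin, Self-improvement of the Bakry–Émery criterion for Poincaré inequalities and Wasserstein contraction using variable curvature bounds, *J. Math. Pures Appl.* 166 (2022).

[4] H. Daido, Coupling sensitivity of chaos, *Prog. Theor. Phys.* 72 (1984).

[5] A. S. Dalalyan, Theoretical guarantees for approximate sampling from smooth and log-concave densities, *J. R. Stat. Soc. B* 79 (2017).

[6] Z. Ding and Q. Li, Constrained Ensemble Langevin Monte Carlo, arXiv:2102.04279.

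[7] D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* 49 (1989).

[8] F. Flandoli, B. Gess and M. Scheutzow, Synchronization by noise, *Probab. Theory Related Fields* 168 (2017).

[9] E. Gozzi and M. Reuter, Lyapunov exponents, path-integrals and forms, arXiv:nlin/0306042.

[10] M. Heerema and F. Ritort, Damage spreading transition in glasses: a probe for the ruggedness of the configurational landscape, arXiv:cond-mat/9812346.

[11] B. Helffer and J. Sjöstrand, On the correlation for Kac-like models in the convex case, *J. Stat. Phys.* 74 (1994).

[12] Y. Le Jan, On isotropic Brownian motions, *Z. Wahrsch. Verw. Gebiete* 70 (1985).

[13] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988).

[14] M. B. Majka, A. Mijatović and Ł. Szpruch, Nonasymptotic bounds for sampling algorithms without log-concavity, *Ann. Appl. Probab.* 30 (2020).

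[15] P. Monmarché, Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity, *Ann. H. Lebesgue* 6 (2023).

[16] K. A. Takeuchi, H. Chaté, F. Ginelli, A. Politi and A. Torcini, Extensive and subextensive chaos in globally coupled dynamical systems, *Phys. Rev. Lett.* 107 (2011).

[17] E. Witten, Supersymmetry and Morse theory, *J. Differential Geom.* 17 (1982).
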